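# Non-Smoothness at the Optimum of Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of adversarial training can be non-smooth in the parameters, which is a common explanation of why it is hard to minimize. Existing analyses leave open whether training must reach the non-smooth points and whether a better optimizer can avoid their cost. We answer both questions for ReLU networks of any depth in the neural tangent kernel regime. On every dataset whose classes stay apart under attack, the minimizer of the $L_2$ adversarial loss is a non-smooth point with a continuum of optimal attacks. As a result, no method that linearly combines per-example gradients converges linearly, although standard training does. For $L_2$ and $L_\infty$ attacks of Euclidean radius $\varepsilon$ in dimension $d$, the best error after $T$ gradient evaluations is $\Theta(\varepsilon/T)$ when $\log(1/\varepsilon)\lesssim T\lesssim\min\{d,1/\varepsilon\}$. For small $L_2$ attacks on data of codimension $q\ge2$, the error is $\Omega(\varepsilon T^{-1-1/(q-1)})$ for all $T$. These bounds hold on each dataset separately. With smooth activations, linear convergence returns for small $L_2$ attacks.

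## 1 Introduction

Adversarial training [15] fits a model to the worst perturbation of each training example. It is the standard defense against adversarial examples, but it converges more slowly than standard training. Liu et al. [14] attributed this to the shape of the objective: a small change of the parameters can make the optimal attack jump, and the gradient jumps with it.

Kanai et al. [13] examined when such jumps occur. For a linear classifier, $L_2$ attacks cause non-smoothness only at the origin, whereas $L_\infty$ attacks cause it on every coordinate hyperplane. For nonlinear models, they proved local smoothness along a nondegenerate optimal attack, with a constant that worsens as the loss becomes flat in the input. They proposed EntropySGD [7] as a remedy. Two questions remain. Non-smooth points are rare, so must training go to one? If it must, can smoothing recover the speed of standard training?

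This paper answers both questions for wide ReLU networks in the kernel regime. The reason behind the answers is that optimal attacks repel each other. Training on an adversarial example raises the margin there with a sharp peak, so the optimal attack moves elsewhere. At the minimizer, the attacks must spread over a continuum on which the loss is constant.

We first prove this for $L_2$ attacks at every radius that keeps the classes apart, and deduce an $\Omega(T^{-2})$ lower bound (Theorem 1). We then show that at small radii the attacks spread in many directions. This gives the rate $\varepsilon/T$ for both constraints over a finite horizon (Theorem 2), and nearly that rate for all $T$ under the $L_2$ constraint in high dimension (Theorem 3). Finally, plain gradient descent attains $\varepsilon/T$ (Theorem 4), and smooth activations remove the obstruction for small $L_2$ attacks (Theorem 5). All proofs are in Appendix A.

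## 2 Preliminaries

### 2.1 Adversarial training and its cost

The data are $(x_n,y_n)$, $n=1,\dots,N$, with $x_n\in\mathbb R^d$, $d\ge2$, $|x_n|\le1$ and $y_n=\pm1$. Here $|\cdot|$ is the Euclidean norm. Inputs range over $\Omega=\{|z|\le4\}$.

For $0<\varepsilon\le1$, the feasible region of example $n$ is $B_n=x_n+\varepsilon U$. Under the $L_2$ constraint, $U$ is the closed unit ball. Under the $L_\infty$ constraint, $U=[-d^{-1/2},d^{-1/2}]^d$. Thus $\varepsilon$ is the Euclidean radius in both cases.

The model is $f_\theta(z)=\langle\theta,\phi(z)\rangle$, where $\phi$ maps $\Omega$ continuously into a Hilbert space. With $\ell(t)=\log(1+e^{-t})$ and $\lambda>0$, the adversarial loss is
$$L_\varepsilon(\theta)=\frac1N\sum_n\max_{z\in B_n}\ell(y_nf_\theta(z))+\frac\lambda2\|\theta\|^2 .$$
It is strongly convex, and we denote its minimizer by $\theta_\varepsilon$. Given optimal attacks $z_n$ at $\theta$, adversarial training follows the subgradient
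$$g(\theta)=\lambda\theta+\frac1N\sum_ny_n\ell'(y_nf_\theta(z_n))\,\phi(z_n).$$
The clean loss $L_0$ is smooth, so gradient descent minimizes it at a linear rate.

**Definition 1.** A *$T$-example model* is a vector $\sum_{j=1}^Tc_j\phi(z_j)$ with arbitrary $c_j\in\mathbb R$ and $z_j\in\Omega$. Let $E_T$ be the infimum of $\|\theta-\theta_\varepsilon\|^2$ over all such models.

The gradient of $\ell(yf_\theta(z))$ is always a multiple of $\phi(z)$. Consider a method that starts at $0$ and forms linear combinations of its iterates and of per-example gradients. After $T$ gradient evaluations, it outputs a $T$-example model. This covers SGD, momentum, weight averaging, adversarial weight perturbation [23] and EntropySGD without thermal noise, with any attack and any step sizes. By strong convexity, the output $\theta$ satisfies
$$L_\varepsilon(\theta)-L_\varepsilon(\theta_\varepsilon)\ge\tfrac\lambda2E_T. \tag{1}$$

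Each lower bound uses one of the following conditions on a single example, for some $0<\gamma\le1$.

**Assumption 1.** $B_1$ is at distance at least $\gamma$ from every $B_n$ with $y_n\ne y_1$.

**Assumption 2.** $B_1$ is at distance at least $\gamma$ from every other $B_n$.

Every dataset of distinct points satisfies both for small $\varepsilon$. By symmetry we take $y_1=1$.

Positive constants $c,C,\varepsilon_0$ depend only on $N,\lambda,\gamma$ and the depth, and may change from line to line. Constants $c_d,C_d,\varepsilon_d$ may also depend on $d$.

### 2.2 Wide ReLU networks

Let $\tilde z=(z,1)$ and $\hat z=\tilde z/|\tilde z|$, and let $\vartheta$ be the angle between $\tilde z$ and $\tilde z'$. The neural tangent kernel of a ReLU network with input $\tilde z$ and $D\ge1$ hidden layers is [4, 12]
$$k(z,z')=\langle\phi(z),\phi(z')\rangle=|\tilde z||\tilde z'|K_D(\cos\vartheta),$$
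where $S_0(t)=K_0(t)=t$ and
$$S_l=\kappa_1(S_{l-1}),\qquad K_l=K_{l-1}\,\kappa_0(S_{l-1})+S_l,$$
$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad\kappa_1(t)=t\kappa_0(t)+\tfrac1\pi\sqrt{1-t^2}.$$
We use this kernel everywhere except in Theorem 5.

Define the matrix $A_x=((1+|x|^2)I-xx^\top)^{1/2}$ and the function
$$\rho(z,z')=|\tilde z||\tilde z'|\sin\vartheta=|A_{z'}(z-z')|,$$
which is convex in $z$. For a finite signed measure $\tau$ on $\Omega$, write $\Phi\tau=\int\phi\,d\tau$. Let $W_i(\tau)$ be the Euclidean norm of the tensor $\int|\tilde z|\,\hat z^{\otimes i}d\tau$. Let $\|\cdot\|_*$ be the norm of the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$.

**Lemma 1.**

(a) We have $k=-a\rho+R$ with $a=D(D+1)/(2\pi)$, where $R(\cdot,z')$ and its gradient are $C$-Lipschitz on $\Omega$. The function $k(\cdot,z')$ is $C$-Lipschitz. Off the diagonal, $k$ is infinitely differentiable and its Hessian in $z$ has norm at most $C/|z-z'|$. Also $\|\phi(z)-\phi(z')\|^2\le C|z-z'|$.

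(b) $\|\Phi\tau\|^2\ge c\sum_{j\ge1}j^{-3/2}W_{2j}(\tau)^2$.

(c) $|\int h\,d\tau|\le C_d\|h\|_*\|\Phi\tau\|$ for all $h\in C_c^\infty(\mathbb R^d)$. In particular, $\Phi$ is injective.

This lemma expresses the known similarity between this kernel and the Laplace kernel [4, 8] in the form we need.

### 2.3 Related work

Gao et al. [10] proved convergence upper bounds for adversarial training of wide networks. Ribeiro et al. [18] made kernel adversarial training tractable by moving the perturbation to feature space. Robey et al. [19] studied distributions over attacks through duality. For linear models, particular training schemes are known to fail on particular data [3, 9]. Xie et al. [24] observed empirically that smooth activations improve adversarial training.

The classical $\Omega(1/T)$ bound for non-smooth strongly convex problems [16] concerns specially constructed functions. It says nothing about a given dataset, and smoothing improves the rate to $O(1/T^2)$ for some structured maxima [17]. We know of no earlier lower bound for adversarial training that holds on each dataset and for a whole class of optimizers.

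Several of our tools come from other areas. Lemma 3 adapts the argument of Balagué et al. [2], who bounded the dimension of minimizers of repulsive energies. Its part (c) is close to a result of Björck [5]. Lemma 4 is a weighted form of half-space discrepancy bounds [1, 6], proved by the classical fooling-function method. Theorem 2 uses the trace–rank inequality in the manner of Welch [22] and Vybíral [21]. Theorem 4 follows the analysis of Stich [20].

## 3 Non-smoothness of adversarial training

Let $f=f_{\theta_\varepsilon}$. Let $M_n=\arg\min_{B_n}y_nf$ be the set of optimal attacks on example $n$ at the minimizer.

**Lemma 2.** There are probability measures $\mu_n$ on $M_n$ and weights $c\le\alpha_n\le C$ such that $\theta_\varepsilon=\Phi\nu$, where $\nu=\sum_ny_n\alpha_n\mu_n$.

The idea of this section is as follows. Suppose that $\mu_1$ were a point mass at $z_1$. By Lemma 1(a), $f$ would contain the term $-a\alpha_1\rho(\cdot,z_1)$, which has a sharp peak at $z_1$. But $z_1$ must minimize $f$ over a ball, which is impossible at such a peak. We quantify how widely $\mu_1$ has to spread, and then show that a spread measure cannot be imitated by few examples.

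### 3.1 Attacks of any radius

**Lemma 3.** Under Assumption 1, the following hold.

(a) For the $L_2$ constraint, every ball of radius $r$ has $\mu_1$-measure at most $Cr/\varepsilon$.

(b) For the $L_2$ constraint and $d\ge3$, we have $\int|z-z'|^{-1}d\mu_1(z')\le C/\varepsilon$ for all $z\in M_1$.

(c) If $\varepsilon\le\varepsilon_0$, then $M_1$ lies on the sphere $\partial B_1$ for the $L_2$ constraint, and on the edges of the cube $B_1$ for the $L_\infty$ constraint.

A *cutoff* is a smooth function $0\le\chi\le1$ that equals $1$ on $B_1$, is supported in $\{|z-x_1|\le2\varepsilon\}$, and has derivatives of order $i\le d+1$ bounded by $C_d\varepsilon^{-i}$.

**Lemma 4.** Let $\tau$ be a signed measure on $\Omega$, let $\chi$ be a cutoff, and let $1\le s\le d$. Suppose that $\chi\tau\ge\beta\ge0$, where $\beta$ has total mass at least $c_d$ and gives mass at most $C_d(r/\varepsilon)^s$ to every ball of radius $r$. Then every signed measure $\sigma$ supported on $T$ points of $\Omega$ satisfies
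$$\|\Phi(\tau-\sigma)\|^2\ge c_d\,\varepsilon\,T^{-1-1/s}.$$

These two lemmas yield the first main result.

**Theorem 1.** Consider the $L_2$ constraint under Assumption 1.

(a) $M_1$ has Hausdorff dimension at least one. The loss $L_\varepsilon$ is not differentiable at its minimizer, and its subdifferential there is infinite-dimensional.

(b) $E_T\ge c_d\,\varepsilon/T^2$ for all $T\ge1$.

(c) $\|g(\theta)\|^2\ge c_d\,\varepsilon$ for every $\theta$ and every choice of optimal attacks.

By (1), no method of Section 2.1 converges linearly, however small $\varepsilon$ is. By (c), gradient descent with a constant step size never converges. Moreover, $\mu_1$-almost every attack is non-isolated in $M_1$. Hence the nondegeneracy conditions of [13, Lemmas 4 and 5] fail at the very point that training seeks.

### 3.2 Attacks of small radius

#### 3.2.1 The exact rate for both constraints

In high dimension, the optimal attacks are nearly equidistant from each other.

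**Lemma 5.** Consider either constraint under Assumption 2, with $\varepsilon+1/d\le c$. For independent $z,z'\sim\mu_1$, the variable $Y=|A_{x_1}(z-z')|/\varepsilon$ satisfies
$$\mathbb EY\ge c,\qquad\operatorname{Var}Y\le C(\varepsilon+1/d).$$

**Theorem 2.** For either constraint under Assumption 2,
$$E_T\ge c\,\varepsilon/T\qquad\text{for all }1\le T\le c\min\{d,1/\varepsilon\}.$$

The constants here do not depend on $d$. Theorem 4 gives the matching upper bound.

#### 3.2.2 Arbitrarily long training

Under the $L_2$ constraint, the optimal attacks fill entire spheres.

**Lemma 6.** Consider the $L_2$ constraint under Assumption 2, with $d\ge3$ and $\varepsilon\le\varepsilon_d$. Suppose that the data lie in a linear subspace $V$ of codimension $q\ge2$. Then $\mu_1$ is invariant under all orthogonal maps that fix $V$ pointwise. It gives mass at least $c_d$ to points at distance at least $c_d\varepsilon$ from $V$.

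**Theorem 3.** Under the conditions of Lemma 6,
$$E_T\ge c_d\,\varepsilon\,T^{-1-1/(q-1)}\qquad\text{for all }T\ge1.$$
If $d\ge4$ and the subspace condition is dropped, then $E_T\ge c_d\,\varepsilon\,T^{-1-1/(d-3)}-C_d\varepsilon^3$.

Every dataset with $N\le d-2$ satisfies the subspace condition with $q=d-N$. Thus, when $d$ is much larger than $N$, the exponent is close to one for all $T$. The $L_\infty$ constraint behaves differently in the long run.

**Proposition 1.** Consider the $L_\infty$ constraint. If the regions $B_n$ are pairwise at distance at least $\gamma$ and $\varepsilon\le\varepsilon_0$, then $E_T\le C_d\,\varepsilon/T^2$ for all $T\ge C_d$.

For $q\ge3$, the $L_2$ minimizer is therefore asymptotically harder to approximate than the $L_\infty$ minimizer. This reverses the ordering suggested by linear models [13].

### 3.3 Limitations of the analysis

The results concern the training objective in the kernel regime. They do not cover feature learning, test accuracy, or coordinate-wise methods such as Adam, and we report no experiments. The constants depend on $N$ and $\lambda$, and $c_d$ and $\varepsilon_d$ may be very small in high dimension. For $L_2$ attacks on full-rank data or at large radii, we show only that the asymptotic exponent lies between one and two.

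## 4 Optimization methods for adversarial training

Plain gradient descent with optimal attacks matches Theorem 2.

**Theorem 4.** For either constraint, there is a constant $2\le t_0\le C$ with the following property. Let $t\ge1$ and start at $\theta=0$. Take $t$ steps $\theta\leftarrow\theta-\eta g(\theta)$ with $\eta=4/(\lambda t_0)$, and call the result $\theta^{(0)}$. Continue with
$$\theta^{(i+1)}=\theta^{(i)}-\frac{4}{\lambda(i+t_0)}\,g(\theta^{(i)}).$$
Let $\bar\theta$ be the average of $\theta^{(0)},\dots,\theta^{(t-1)}$ with weights proportional to $i+t_0-1$. Then
$$L_\varepsilon(\bar\theta)-L_\varepsilon(\theta_\varepsilon)\le C(e^{-ct}+\varepsilon/t).$$

This method uses at most $2Nt$ per-example gradients. Together with (1) and Theorem 2, it shows that the best possible error is $\Theta(\varepsilon/T)$ for $C\log(1/\varepsilon)\le T\le c\min\{d,1/\varepsilon\}$. In this range, the methods of Section 2.1, including those based on smoothing, can gain only a constant factor. Changing the activation can gain much more.

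**Theorem 5.** Replace $\phi$ by any twice continuously differentiable feature map, and consider the $L_2$ constraint. Suppose that the clean minimizer $\theta_0$ satisfies $\nabla f_{\theta_0}(x_n)\ne0$ for all $n$. Then, for all sufficiently small $\varepsilon$, each $M_n$ is a single point and $E_N=0$. Moreover, for every $\theta$ and every $0<\eta\le(\lambda+\max\|\phi\|^2/4)^{-1}$,
$$\|\theta-\eta g(\theta)-\theta_\varepsilon\|\le(1-\eta\lambda/2)\|\theta-\theta_\varepsilon\|.$$

This applies, for example, to the tangent features of a two-layer swish network. It is a global counterpart of the local analysis in [13]. In both the ReLU case and the smooth case, the model is linear in $\theta$ and the clean loss is smooth. The difference in rates comes from the regularity of the features in the input.

## 5 Conclusion

For wide ReLU networks in the kernel regime, $L_2$ adversarial training leads to a non-smooth point on every dataset whose classes stay apart under attack. The attacks spread into a continuum, and representing it rules out linear convergence. For small radii in high dimension, gradient descent is essentially optimal among methods that combine gradients linearly. It remains open whether a similar effect occurs with feature learning.

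## A Proofs

Since $|A_xw|=|(w,0)\wedge\tilde x|$, for $|x|,|x'|\le2$ we have
$$|w|\le|A_xw|\le3|w|,\qquad\big||A_xw|-|A_{x'}w|\big|\le|w||x-x'|. \tag{2}$$

We also use the following estimate. Let $r\le1$. Suppose that $h\in C_c^\infty$ is supported on a set of volume at most $C_dTr^d$, and that its derivatives of order $i\le d+1$ are bounded by $C_dr^{-i}$. Cauchy–Schwarz on the Fourier side gives
$$\|h\|_*^2\le\|h\|_{L^2}\|h\|_{H^{d+1}}\le C_dT/r. \tag{3}$$

### Proof of Lemma 1

(a) Define $\vartheta_l\in[0,\pi]$ by $\cos\vartheta_l=S_l(\cos\vartheta)$. The derivative of $\kappa_1(\cos\vartheta)$ is $-(1-\vartheta/\pi)\sin\vartheta$. Hence $1-\kappa_1(\cos\vartheta)=\vartheta^2w(\vartheta)/2$, where $w$ is smooth and positive on $[0,\pi]$ and $w(0)=1$. It follows that
$$\vartheta_l=2\arcsin\big(\vartheta_{l-1}\sqrt{w(\vartheta_{l-1})}/2\big),$$
where the argument of $\arcsin$ is at most $1/\sqrt2$. Thus $\vartheta_l$ is smooth in $\vartheta$ and equals $\vartheta+O(\vartheta^2)$.

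The recursion for the kernel reads $K_l=(1-\vartheta_{l-1}/\pi)K_{l-1}+\cos\vartheta_l$. By induction, $K_l(\cos\vartheta)$ is smooth on $[0,\pi]$ and equals
$$l+1-\frac{l(l+1)}{2\pi}\vartheta+O(\vartheta^2).$$
Therefore $G(\vartheta)=K_D(\cos\vartheta)+a\sin\vartheta$ is smooth with $G'(0)=0$, and $R=|\tilde z||\tilde z'|G(\vartheta)$.

On $\Omega\times\Omega$ we have $\vartheta\le2\arctan4<\pi$. The distance from a point on the unit sphere has unit gradient and a Hessian of norm $|\cot\vartheta|$. So $G(\vartheta)$ is $C^1$ in $\hat z$, and away from $\hat z'$ its Hessian is bounded by $|G''|+|G'\cot\vartheta|\le C$. The first two derivatives of $\hat z$ and $|\tilde z|$ are bounded independently of $d$. This proves the claim on $R$.

The claims on $k$ now follow from the formula for $\rho$ and the smoothness of $\vartheta$ off the diagonal. Finally,
$$\|\phi(z)-\phi(z')\|^2=k(z,z)-2k(z,z')+k(z',z')\le C|z-z'|.$$

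(b) The Taylor coefficients of $\kappa_0$ are nonnegative and summable. So are those of $\kappa_1$, because $\kappa_1'=\kappa_0$ and $\kappa_1(0)>0$. Since $\kappa_1(1)=1$, the same holds for all $S_l$ and $K_l$.

The constant term of $\kappa_0(S_{l-1})$ is at least $1/2$. Hence $K_D(t)$ dominates $2^{1-D}t\kappa_0(t)$ coefficient by coefficient. By the arcsine series, the coefficient of $t^{2j}$ in $t\kappa_0(t)$ is at least $cj^{-3/2}$. The claim follows from
$$\iint|\tilde z||\tilde z'|\cos^i\vartheta\,d\tau\,d\tau=W_i(\tau)^2.$$

(c) By the same domination and the identity $\langle\tilde z,\tilde z'\rangle=1+\langle z,z'\rangle$, the kernel $k-2^{1-D}\kappa_0(\cos\vartheta)$ is positive semidefinite. For a standard Gaussian vector $w\in\mathbb R^{d+1}$,
$$\kappa_0(\cos\vartheta)=2\Pr(\langle w,\tilde z\rangle>0,\ \langle w,\tilde z'\rangle>0).$$
The random half-space $\{\langle w,\tilde z\rangle>0\}$ has the form $\{\langle\omega,z\rangle>t\}$. Here $\omega$ is uniform on the sphere, and $t$ is independent of $\omega$ with a positive continuous density. With $H_\omega(t)=\tau(\{\langle\omega,z\rangle>t\})$, we obtain
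$$\|\Phi\tau\|^2\ge c_d\int_{S^{d-1}}\int_{-5}^5H_\omega(t)^2\,dt\,d\omega.$$

Take a smooth $\zeta$ supported in $(-5,5)$ and equal to $1$ on $[-4,4]$. By Fubini's theorem, the Fourier transform of $\tau$ satisfies
$$\mathcal F\tau(r\omega)=\int H_\omega(t)\big(\zeta'(t)-ir\zeta(t)\big)e^{-irt}dt.$$
Plancherel's theorem gives
$$\int\frac{|\mathcal F\tau(r\omega)|^2}{1+r^2}\,dr\le C\int_{-5}^5H_\omega(t)^2dt.$$
Integrate over $\omega$ and use $r^{d-1}(1+r^2)^{-(d+1)/2}\le(1+r^2)^{-1}$. This yields $\|\tau\|_{H^{-(d+1)/2}}\le C_d\|\Phi\tau\|$, and duality proves (c). ∎

### Proof of Lemma 2

Consider a compact family of differentiable convex functions whose values and gradients are jointly continuous. The subdifferential of their maximum is the closed convex hull of the gradients at the maximizers [11, §4.2]. The closed convex hull of the compact set $\phi(M_n)$ consists of the vectors $\Phi\mu$ with $\mu$ a probability measure on $M_n$.

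Thus $0\in\partial L_\varepsilon(\theta_\varepsilon)$ gives the representation, with
$$\alpha_n=\frac{|\ell'(\min_{B_n}y_nf)|}{\lambda N}.$$
Since $\frac\lambda2\|\theta_\varepsilon\|^2\le L_\varepsilon(0)=\log2$, we have $|f|\le C$ on $\Omega$. Hence $c\le\alpha_n\le C$. ∎

### Proof of Lemma 3

Fix $z\in M_1$, a unit vector $e$ and $0<r\le\gamma/2$. Write $\Delta h=h(z+re)+h(z-re)-2h(z)$.

Expand $f=\int k(\cdot,z')\,d\nu(z')$ by Lemma 1(a). For examples with label $+1$, the terms $-a\rho(\cdot,z')$ are concave, and the terms $R(\cdot,z')$ contribute at most $Cr^2$ to $\Delta f$. Examples with label $-1$ contribute at most $Cr^2$ by Assumption 1. Therefore
$$a\alpha_1\int\Delta\rho(\cdot,z')\,d\mu_1(z')\le Cr^2-\Delta f, \tag{4}$$
and the integrand is nonnegative.

(a) Choose $e\perp z-x_1$. The points $z\pm re$ are within $r^2/(2\varepsilon)$ of $B_1$. Since $f$ is $C$-Lipschitz and $z$ minimizes it on $B_1$, the right side of (4) is at most $Cr^2/\varepsilon$.

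By (2), $\Delta\rho(\cdot,z')\ge2r-6|z-z'|$, which is at least $r$ when $|z-z'|\le r/6$. So the ball of radius $r/6$ around $z$ has mass at most $Cr/\varepsilon$. For $r>\gamma/2$ this bound is trivial. Any ball that meets $M_1$ lies in a ball of twice the radius centered in $M_1$, which proves (a).

(b) Let $w=z-z'\ne0$. Then
$$\lim_{r\to0}\frac{\Delta\rho(\cdot,z')}{r^2}=\frac{\min_t|A_{z'}(e-tw)|^2}{|A_{z'}w|}\ge\frac{1-\langle e,w/|w|\rangle^2}{3|w|}.$$
The limit is $+\infty$ when $w=0$. Summing over two orthonormal directions $e$ gives at least $1/(3|w|)$. For $d\ge3$, both directions can be taken orthogonal to $z-x_1$. Then (4), the bound on its right side from (a), and Fatou's lemma prove (b).

(c) If $z$ is not on the sphere, or not on an edge of the cube, then $B_1$ contains a two-dimensional disc centered at $z$. For two orthonormal directions in this disc, $\Delta f\ge0$ for small $r$. The argument of (b) now gives $\int|z-z'|^{-1}d\mu_1\le C$. This integral is at least $1/(2\varepsilon)$, which is a contradiction for small $\varepsilon$. ∎

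### Proof of Lemma 4

Let $0<r\le\varepsilon$. Take a smooth partition of unity $\psi_i(z)=\psi(z/r-i)$, $i\in\mathbb Z^d$, with $\psi\ge0$ supported in $[-1,1]^d$. Let $J$ be the set of indices $i$ for which the support of $\psi_i$ contains an atom of $\sigma$. Then $|J|\le3^dT$.

The function $h=\chi\,(1-\sum_{i\in J}\psi_i)$ vanishes at all atoms of $\sigma$. Hence
$$\int h\,d(\tau-\sigma)\ge\int\Big(1-\sum_{i\in J}\psi_i\Big)d\beta\ge\beta(\Omega)-C_dT(r/\varepsilon)^s.$$
For $r=c_d\varepsilon T^{-1/s}$ with a small enough constant, this is at least $\beta(\Omega)/2$. Applying (3) to $\chi$ and to $\chi\sum_{i\in J}\psi_i$ gives
$$\|h\|_*^2\le C_d(1/\varepsilon+T/r)\le C_dT/r.$$
Lemma 1(c) yields $\|\Phi(\tau-\sigma)\|^2\ge c_dr/T$. ∎

### Proof of Theorem 1

(a) The dimension bound follows from Lemma 3(a) and the mass distribution principle. The subdifferential at $\theta_\varepsilon$ contains a translate of $-\lambda\alpha_1\phi(M_1)$. The set $\phi(M_1)$ is infinite and linearly independent by Lemma 1(c).

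(b) Apply Lemma 4 with $\tau=\nu$, $\beta=\alpha_1\mu_1$, $s=1$, and a cutoff that vanishes on all regions with label $-1$.

(c) Strong convexity gives $\|\theta-\theta_\varepsilon\|\le\|g(\theta)\|/\lambda$. The vector $\theta-g(\theta)/\lambda$ is an $N$-example model. Hence $E_N\le4\|g(\theta)\|^2/\lambda^2$, and (b) applies. ∎

### Proof of Lemma 5

Use coordinates $z=x_1+\varepsilon\xi$ with $\xi\in U$. Let $\mu$ be $\mu_1$ in these coordinates, and let $m$ be its mean. Put $A=A_{x_1}$, $b=1+|x_1|^2$, and
$$I(\mu,\mu')=\iint|A(\xi-\xi')|\,d\mu(\xi)\,d\mu'(\xi').$$
Then $\mathbb EY=I(\mu,\mu)$.

*A variational inequality.* By Lemma 1(a), Assumption 2 and (2), there is a vector $p$ with $|p|\le C$ such that, on $B_1$,
$$f(z)=\text{const}+\varepsilon\langle p,\xi\rangle-a\alpha_1\varepsilon\int|A(\xi-\xi')|\,d\mu(\xi')+O(\varepsilon^2).$$
Let $\mu'$ be a probability measure on $U$ with mean $m'$. Since $\mu$ is supported on minimizers, $\int f\,d(\mu'-\mu)\ge0$. Since Euclidean distance is of negative type, $2I(\mu,\mu')\ge I(\mu,\mu)+I(\mu',\mu')$. Together these give
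$$I(\mu,\mu)\ge I(\mu',\mu')-C|m'-m|-C\varepsilon. \tag{5}$$

*Competitors.* For each $m'\in U$, there is a measure $\mu'$ on the unit vectors of $U$ with mean $m'$ and covariance $\Sigma$ of norm at most $2/d$. For the cube, take independent coordinates with values $\pm d^{-1/2}$. For the ball, take $m'+\sqrt{1-|m'|^2}\,\omega$, with $\omega$ uniform on the unit sphere of a hyperplane orthogonal to $m'$.

For independent $\xi,\xi'\sim\mu'$, let
$$Z=|A(\xi-\xi')|^2=2b(1-\langle\xi,\xi'\rangle)-\langle x_1,\xi-\xi'\rangle^2.$$
We have $\operatorname{Var}\langle\xi,\xi'\rangle=2m'^\top\Sigma m'+\operatorname{tr}\Sigma^2\le6/d$. The variable $\langle x_1,\xi-\xi'\rangle^2$ is at most $4$ and has mean at most $4/d$. With $w(m')=\sqrt{2b(1-|m'|^2)}$, it follows that
$$\mathbb EZ\ge w(m')^2-4/d,\qquad\operatorname{Var}Z\le C/d.$$
Apply the inequality $\sqrt u\ge1+\frac12(u-1)-\frac12(u-1)^2$, valid for $u\ge0$, to $u=Z/\mathbb EZ$. If $1-|m'|^2\ge t$ and $d\ge4/t$, we obtain
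$$I(\mu',\mu')\ge w(m')-Ct^{-3/2}/d. \tag{6}$$

*The mean and variance.* First take $m'=(1-t)m$ with $0<t<1$. By (5) and (6),
$$\mathbb EY\ge\sqrt{2t}-Ct-C\varepsilon-Ct^{-3/2}/d.$$
Choosing $t$ to be a small constant, and then $\varepsilon+1/d$ small, gives $\mathbb EY\ge c$.

Next, $\mathbb EY^2\le2b(\int|\xi|^2d\mu-|m|^2)\le w(m)^2$. In particular, $1-|m|^2\ge c$. We may therefore take $m'=m$ in (5) and (6), which gives $\mathbb EY\ge w(m)-C(\varepsilon+1/d)$. Combining this with $\mathbb EY^2\le w(m)^2\le4$ proves the variance bound. ∎

### Proof of Theorem 2

Put $\delta=\varepsilon+1/d$. By the restriction on $T$, we may assume that $T\delta$ is smaller than any given constant. Let $\sigma$ be supported on $T$ points, and let $\tau=\nu-\sigma$.

Fix an integer $j\in[\varepsilon^{-2},2\varepsilon^{-2}]$. Define a unit vector, a weight and a matrix by
$$v(z)=\hat z^{\otimes j},\qquad\psi(z)=|\tilde z|\langle\hat z,\hat x_1\rangle^{2j},\qquad X(\tau)=\int\psi\,vv^\top d\tau.$$
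Contracting with the unit tensor $\hat x_1^{\otimes2j}$ shows that
$$|\operatorname{tr}X(\tau)|\le W_{2j}(\tau),\qquad\|X(\tau)\|_F\le W_{4j}(\tau). \tag{7}$$

*The target matrix.* The sine of the angle between $\tilde z$ and $\tilde x_1$ is at most $\varepsilon$ on $B_1$ and at least $\gamma/4$ on the other regions. Thus $c\le\psi\le C$ on $B_1$, and $\psi\le3(1-\gamma^2/16)^j\le C\varepsilon$ on the other regions.

Let $\mu^\psi$ be the probability measure proportional to $\psi\mu_1$. Let $\bar v$ and $\Sigma$ be the mean and covariance of $v$ under $\mu^\psi$. Then
$$X(\nu)=\alpha(\bar v\bar v^\top+\Sigma)+X',$$
where $c\le\alpha\le C$ and $X'$ has nuclear norm at most $C\varepsilon$.

For $z,z'\in B_1$, let $\Gamma=\langle v(z),v(z')\rangle=(1-\sin^2\vartheta)^{j/2}$. By (2), $\sin\vartheta=\varepsilon Y/b+O(\varepsilon^2)$, with $Y$ as in Lemma 5 and $b=1+|x_1|^2$. Define the constant
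$$\Gamma_0=\big(1-(\varepsilon\,\mathbb EY/b)^2\big)^{j/2}.$$
The map $t\mapsto(1-t^2)^{j/2}$ is $(C/\varepsilon)$-Lipschitz on $[0,2\varepsilon]$. Lemma 5 therefore gives $\Gamma_0\le1-c$ and $\mathbb E(\Gamma-\Gamma_0)^2\le C\delta$. The last bound also holds under $\mu^\psi\otimes\mu^\psi$, since $\mu^\psi\le C\mu_1$.

Now take expectations under $\mu^\psi\otimes\mu^\psi$. The function $\langle v(z)-\bar v,v(z')-\bar v\rangle$ is obtained from $\Gamma-\Gamma_0$ by centering in each variable, which is an orthogonal projection in $L^2$. Hence
$$\|\Sigma\|_F^2=\mathbb E\langle v(z)-\bar v,v(z')-\bar v\rangle^2\le C\delta,\qquad\operatorname{tr}\Sigma=1-\mathbb E\Gamma\ge c.$$

*Trace versus rank.* The matrix
$$X(\sigma)-\alpha\bar v\bar v^\top=\alpha\Sigma+X'-X(\tau)$$
has rank at most $T+1\le2T$. Its trace is thus at most $\sqrt{2T}$ times its Frobenius norm. By (7),
$$c-C\varepsilon-W_{2j}(\tau)\le\sqrt{2T}\,\big(C\sqrt\delta+W_{4j}(\tau)\big).$$
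Since $T\delta$ is small, $W_{2j}(\tau)^2+W_{4j}(\tau)^2\ge c/T$. Summing over $j$ with Lemma 1(b) gives
$$\|\Phi\tau\|^2\ge\frac cT\sum_{\varepsilon^{-2}\le j\le2\varepsilon^{-2}}j^{-3/2}\ge\frac{c\,\varepsilon}T.\qquad∎$$

### Proof of Lemma 6

Take $\varepsilon\le\gamma/4$ and fix a cutoff $\chi$. Let $F=f-\alpha_1\langle\Phi\mu_1,\phi(\cdot)\rangle$ be the contribution of the other examples. Its derivatives up to order $d+1$ are bounded by $C_d$ on $\{|z-x_1|\le2\varepsilon\}$.

Let $p=\nabla F(x_1)$, and let $P$ be any two-dimensional linear subspace containing $x_1$ and $p$. Let $\bar\mu$ be the average of the images $Q\mu_1$ over all orthogonal maps $Q$ that fix $P$ pointwise. Steps 1 and 2 do not use the subspace condition.

*Step 1: $\mu_1$ is close to $\bar\mu$.* Each such $Q$ preserves $B_1$, the kernel, and the function $\langle p,z\rangle$. In particular, $\|\Phi Q\mu_1\|=\|\Phi\mu_1\|$. Let
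$$h(z)=\chi(z)\big(F(z)-F(x_1)-\langle p,z-x_1\rangle\big).$$
Since $\mu_1$ is supported on minimizers of $f$,
$$0\le\int f\,d(Q\mu_1-\mu_1)=-\frac{\alpha_1}2\|\Phi(Q\mu_1-\mu_1)\|^2+\int h\,d(Q\mu_1-\mu_1).$$
Applying (3) to $h/\varepsilon^2$ gives $\|h\|_*\le C_d\varepsilon^{3/2}$. By Lemma 1(c), it follows that $\|\Phi(Q\mu_1-\mu_1)\|\le C_d\varepsilon^{3/2}$. Averaging over $Q$ yields
$$\|\Phi(\bar\mu-\mu_1)\|\le C_d\varepsilon^{3/2}. \tag{8}$$

*Step 2: half of the mass is far from $P$.* Let $\xi,\xi'$ be independent copies of $(z-x_1)/\varepsilon$ with $z\sim\mu_1$. By Lemma 3(b) and (c), they are unit vectors and $\mathbb E|\xi-\xi'|^{-1}\le C$.

For $0<r_0<1$, let $u=\Pr(\operatorname{dist}(\xi,P)<r_0)$. Unit vectors within $r_0$ of $P$ are within $2r_0$ of the unit circle of $P$. For $r_0\le r\le1$, they can therefore be partitioned into at most $C/r$ sets of diameter at most $5r$. By Cauchy–Schwarz, $\Pr(|\xi-\xi'|\le5r)\ge cu^2r$. Hence
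$$C\ge\int_0^\infty\Pr(|\xi-\xi'|\le t)\,\frac{dt}{t^2}\ge cu^2\log(1/r_0).$$
Choosing $r_0$ to be a small constant gives
$$\mu_1\{\operatorname{dist}(z,P)\ge r_0\varepsilon\}\ge1/2. \tag{9}$$
The same bound holds for $\bar\mu$.

*Step 3: mass away from $V$.* Since $q\ge2$, there is a unit vector $e\in V^\perp$ orthogonal to $p$. It is also orthogonal to $x_1\in V$, so we may choose $P\perp e$. By (9),
$$\int\frac{\langle e,z\rangle^2}{\varepsilon^2}\,d\bar\mu=\frac1{d-2}\int\frac{\operatorname{dist}(z,P)^2}{\varepsilon^2}\,d\mu_1\ge c_d.$$
By (3), the function $\chi\langle e,z\rangle^2/\varepsilon^2$ has $\|\cdot\|_*$-norm at most $C_d\varepsilon^{-1/2}$. By (8) and Lemma 1(c), replacing $\bar\mu$ by $\mu_1$ changes the left integral by at most $C_d\varepsilon$. Its integrand is at most one on $B_1$. Thus, for $\varepsilon\le\varepsilon_d$, the set $\{|\langle e,z\rangle|\ge c_d\varepsilon\}$ has $\mu_1$-measure at least $c_d$. Its points are at distance at least $c_d\varepsilon$ from $V$.

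*Step 4: invariance.* Let $Q$ be orthogonal and fix $V$ pointwise. It preserves every $B_n$. The parameter $\Phi Q\nu$ has the same norm as $\theta_\varepsilon$ and represents $f\circ Q^{-1}$, so it has the same loss. The minimizer is unique and $\Phi$ is injective, so $Q\nu=\nu$. Restricting to $B_1$ gives $Q\mu_1=\mu_1$. ∎

### Proof of Theorem 3

Let $\beta$ be the restriction of $\alpha_1\mu_1$ to $\{\operatorname{dist}(z,V)\ge c_d\varepsilon\}$. By Lemma 6, it has mass at least $c_d$ and is a mixture of uniform measures on $(q-1)$-dimensional spheres of radius at least $c_d\varepsilon$. It therefore gives mass at most $C_d(r/\varepsilon)^{q-1}$ to each ball of radius $r$. Lemma 4 with $\tau=\nu$ and $s=q-1$ proves the first claim.

For the second claim, take $\tau=\nu+\alpha_1(\bar\mu-\mu_1)$. Let $\beta$ be the restriction of $\alpha_1\bar\mu$ to the set in (9). It is a mixture of uniform measures on $(d-3)$-dimensional spheres of radius at least $r_0\varepsilon$. For every $\sigma$ supported on $T$ points, Lemma 4 and (8) give
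$$c_d\,\varepsilon T^{-1-1/(d-3)}\le\|\Phi(\tau-\sigma)\|^2\le2\|\Phi(\nu-\sigma)\|^2+C_d\varepsilon^3.\qquad∎$$

### Proof of Proposition 1

By Lemma 3(c), applied to each example, every $\mu_n$ is supported on the edges of $B_n$. For an integer $j\ge1$, we can therefore write $\mu_n$ as a sum of at most $C_dj$ measures, each of mass at most $1/j$ and supported on a segment of length at most $\varepsilon/j$.

Replace each piece by one atom of the same mass, drawn independently from that piece. The resulting model uses at most $C_dj$ examples and has mean $\theta_\varepsilon$. By Lemma 1(a), a piece of mass $u$ contributes at most $Cu^2\varepsilon/j$ to its variance. The total variance is at most $C\varepsilon/j^2$. Take $j=\lfloor T/C_d\rfloor$. ∎

### Proof of Theorem 4

For $z\in B_n$, Lemma 1(a) gives $\|\phi(z)-\phi(x_n)\|\le C\sqrt\varepsilon$. Thus every subgradient of $L_\varepsilon$ at $\theta$ is within $C\sqrt\varepsilon(1+\|\theta\|)$ of $\nabla L_0(\theta)$. In particular, $\|\nabla L_0(\theta_\varepsilon)\|\le C\sqrt\varepsilon$. Since $\nabla L_0$ is $C$-Lipschitz, there is a constant $C_1$ such that
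$$\|g(\theta)\|^2\le C_1(e+\varepsilon),\qquad e=\|\theta-\theta_\varepsilon\|^2.$$

Let $G=L_\varepsilon(\theta)-L_\varepsilon(\theta_\varepsilon)$. Strong convexity gives $\langle g(\theta),\theta-\theta_\varepsilon\rangle\ge G+\lambda e/2$. After a step of size $\eta\le\lambda/(2C_1)$, the squared distance $e^+$ therefore satisfies
$$e^+\le(1-\eta\lambda/2)\,e-2\eta G+C_1\eta^2\varepsilon. \tag{10}$$
Take $t_0=\max\{2,8C_1/\lambda^2\}$, so that (10) applies to all steps. Write $e_i,G_i$ for the values at $\theta^{(i)}$. The first phase gives $e_0\le C(\exp(-ct)+\varepsilon)$.

In the second phase, put $w_i=(i+t_0-1)(i+t_0-2)e_i$. Multiplying (10) by $(i+t_0)(i+t_0-1)$ gives
$$w_{i+1}+\frac8\lambda(i+t_0-1)G_i\le w_i+C\varepsilon.$$
Sum over $i<t$ and use $\sum_{i<t}(i+t_0-1)\ge t^2/2$. By convexity, the excess loss of $\bar\theta$ is at most $C(e_0+\varepsilon t)/t^2$, which proves the claim. ∎

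### Proof of Theorem 5

In this proof, constants may also depend on $\phi$ and the data. Since $\phi$ is Lipschitz, the first step of the previous proof gives $\|\nabla L_0(\theta_\varepsilon)\|\le C\varepsilon$. Hence $\|\theta_\varepsilon-\theta_0\|\le C\varepsilon$. For small $\varepsilon$, the function $h=y_nf$ therefore has gradient norm at least $c$ and Hessian norm at most $C$ on $B_n$.

Any $z_n^*\in M_n$ lies on $\partial B_n$, and $\nabla h(z_n^*)$ points toward $x_n$. Every $z\in B_n$ satisfies $\langle z_n^*-x_n,z_n^*-z\rangle\ge|z-z_n^*|^2/2$. For small $\varepsilon$, Taylor's theorem thus gives
$$h(z)-h(z_n^*)\ge(c/\varepsilon)|z-z_n^*|^2.$$
So $M_n=\{z_n^*\}$, and $E_N=0$ by Lemma 2.

Let $z_n$ be an optimal attack at an arbitrary $\theta$. Then
$$h(z_n)-h(z_n^*)\le y_n\langle\theta_\varepsilon-\theta,\phi(z_n)-\phi(z_n^*)\rangle\le C\|\theta-\theta_\varepsilon\|\,|z_n-z_n^*|.$$
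Consequently, $|z_n-z_n^*|\le C\varepsilon\|\theta-\theta_\varepsilon\|$.

Let $L^z$ be the loss with the attacks frozen at $z_1,\dots,z_N$, so that $g(\theta)=\nabla L^z(\theta)$. Since $\nabla L^{z^*}(\theta_\varepsilon)=0$, we have $\|\nabla L^z(\theta_\varepsilon)\|\le C\varepsilon\|\theta-\theta_\varepsilon\|$. The spectrum of the Hessian of $L^z$ lies in $[\lambda,\lambda+\max\|\phi\|^2/4]$, so its gradient step is a $(1-\eta\lambda)$-contraction. Hence
$$\|\theta-\eta g(\theta)-\theta_\varepsilon\|\le(1-\eta\lambda+C\eta\varepsilon)\|\theta-\theta_\varepsilon\|,$$
which proves the claim once $C\varepsilon\le\lambda/2$. ∎
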